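# A Square-Root Jerk Penalty for Predecessor-Only Cruise Control of Multiple Rigid Trains with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the extra effort needed when each of $N$ trains hears only from the trains ahead. The trains obey the third-order model of Zhang and Chen, move rigidly, and must keep their gaps and velocity differences in prescribed ranges while converging to a reference. Effort is the largest $L^q$ norm of a train's jerk relative to the reference. Consider the initial states that a central dispatcher can handle with effort $U$. For fixed $2\le q<\infty$, the best deterministic predecessor-only controller needs worst-case effort of exact order $U\sqrt N$ on these states. For peak jerk, the order lies between $U\sqrt N$ and $U\sqrt{N\ln N}$. The upper bounds assume that $N$, $U$, the faults, and each train's own and preceding states are known. For the second-order model, the corresponding factor in peak acceleration is $O(\ln N)$, and at most 8 without the velocity constraint.

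## 1. Introduction

High-speed trains can be coordinated by a radio block center, which sees the whole line, or through train-to-train links. Zhang and Chen (2022) developed a scheme of the second kind for a third-order model with motor dynamics and actuator faults. Information passes from each train to its follower, and the gaps and velocity differences are required to stay in prescribed ranges. The effort is not limited. A leading train cannot make room for a difficulty behind it that it knows nothing about, so it is natural to ask how much effort this information pattern costs.

Long vehicle strings have been examined from several directions. Seiler et al. (2004) proved disturbance amplification under linear predecessor following, and Jovanović et al. (2008) studied the peaking caused by uniform convergence rates. Nonlinear decentralized designs enforce collision and connectivity constraints (Verginis et al., 2018) and input constraints (Trakas et al., 2026).

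Sadraddini et al. (2017) are closest to the present question. They compared the disturbances tolerated by particular centralized and distributed safe policies. Langbort and Delvenne (2010) used competitive ratios for linear quadratic design with limited model information. We know of no earlier result on how the best possible ratio grows with the length of a string under hard state constraints.

Two ideas are borrowed. Rote (2003) showed that a pursuer with imprecise information can fall arbitrarily far behind an equally fast evader, but stays close when speed is measured in a polyhedral norm. Our lower bound adapts the idea of an adversary who gains a little from each small, unforeseen turn. Our upper bounds start from a potential argument in the style of Blackwell (1956).

The contributions, for rigid trains and deterministic controllers, are the following.

1. Every predecessor-only controller needs at least a constant times $\sqrt N$ times the central effort in the worst case, for every $2\le q\le\infty$. Copying the predecessor's jerk and adding feedback on one's own gap, as Zhang and Chen do, loses a factor of order at least $N$.

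2. With exact state and fault information, a sequential planning rule attains the factor $O(\sqrt N)$ for fixed finite $q$, and $O(\sqrt{N\ln N})$ for peak jerk. If each train also knows the initial states of $k<N$ followers, $\sqrt N$ becomes $\sqrt{N/(k+1)}$ in both the lower and the upper bounds.

3. In the second-order model, with peak acceleration as the effort, the factor is at most $60+10\ln N$. It is at most 8 if only the gaps are constrained.

Section 2 defines the factor. Sections 3 and 4 bound it from below and above, Section 5 treats the second-order model, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1 Modeling

Carriage $j\in\{1,\dots,M_i\}$ of train $i\in\{1,\dots,N\}$ obeys
$$
\begin{aligned}
\dot x_{ij}&=v_{ij},\\
m_{ij}\dot v_{ij}&=\tau_{ij}-B_{ij}-m_{ij}R(v_{ij}),\\
\dot\tau_{ij}&=-r_{ij}\tau_{ij}+\varpi_{ij}+E_{ij}f_{ij}.
\end{aligned}
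$$
Here $B_{ij}$ is the coupler force, $R$ the quadratic Davis resistance, $\varpi_{ij}$ the motor command, and $E_{ij}f_{ij}$ the actuator fault. A virtual train $0$ supplies the reference position $x_0$, velocity $v_0$ and acceleration $w_0$.

We assume that each train is *rigid*: its couplers have their nominal length at all times. Thus requirement R1 of Zhang and Chen holds identically. This is automatic when $M_i=1$. Remark 4.1 covers couplers with a finite stroke.

### 2.2 Preliminary Manipulation

The carriages of a rigid train share a velocity $v_i$ and an acceleration $w_i$, and $B_{ij}=0$. Hence
$$
\frac{\varpi_{ij}+E_{ij}f_{ij}}{m_{ij}}=\dot w_i+\big(r_{ij}+R'(v_i)\big)w_i+r_{ij}R(v_i). \tag{1}
$$
A train that knows its state and faults can therefore choose its jerk $\dot w_i$ freely.

Let $e_i$ be the distance from the tail of train $i-1$ to the head of train $i$, minus the desired distance. Put $y_0=0$ and $y_i=e_1+\dots+e_i$. Then $\dot y_i=v_0-v_i$, and
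$$
e_i=y_i-y_{i-1},\qquad \dddot y_i=u_i:=\dot w_0-\dot w_i .
$$
The *state* is $\xi=(\xi_1,\dots,\xi_N)$, where $\xi_i=(e_i(0),\dot e_i(0),\ddot e_i(0))$. A *manoeuvre* is a tuple $(u_1,\dots,u_N)$ of locally integrable functions on $[0,\infty)$.

### 2.3 Objectives

Fix $\rho_1,\rho_2,\sigma_1,\sigma_2>0$. A manoeuvre is *admissible* if every gap satisfies
$$
\begin{aligned}
\mathbf{R2}:&\quad -\rho_2<e_i(t)<\rho_1\ \ (t\ge0),\qquad \lim_{t\to\infty}e_i(t)=0,\\
\mathbf{R3}:&\quad -\sigma_2<\dot e_i(t)<\sigma_1\ \ (t\ge0),\qquad \lim_{t\to\infty}\dot e_i(t)=0 .
\end{aligned}
$$
For $2\le q\le\infty$, its *effort* is $\max_i\|u_i\|_{L^q(0,\infty)}$. Given $U>0$, let $\mathcal X$ be the set of states that have an admissible manoeuvre of effort at most $U$.

A *rule with look-back* $k\ge0$ assigns a manoeuvre to each $\xi\in\mathcal X$ so that $u_i$ depends only on the $\xi_j$ with $j\le i+k$. The rule may use $N$, $U$, $q$, the four bounds, the reference and the faults. It has *ratio* $\kappa\ge1$ if all its manoeuvres are admissible with effort at most $\kappa U$. The objective is to determine
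$$
\kappa_q(N,k)=\inf\{\kappa\ge1:\text{ some rule with look-back }k\text{ has ratio }\kappa\}.
$$

Throughout, the trains are divided into
$$n=\lceil N/(k+1)\rceil$$
consecutive *blocks* of $k+1$ trains, the last possibly shorter. Block $j$ starts at train $i_j=1+(j-1)(k+1)$. We write $\underline\rho=\min\{\rho_1,\rho_2\}$, $\bar\rho=\max\{\rho_1,\rho_2\}$ and $\underline\sigma=\min\{\sigma_1,\sigma_2\}$.

**Remark 2.1.** Fix the reference and the faults. Any well-posed deterministic controller in which information travels only from front to rear then defines a rule with $k=0$. It may be nonlinear, time-varying, observer-based, and different for each train.

## 3. Performance Limitation

We first construct states that a dispatcher can handle. Fix a smooth function $\varphi$ with compact support in $(0,4)$ and equal to 1 on $[1,3]$. Set
$$\zeta_\theta(\eta)=2(\theta-\eta)\varphi(\eta),\qquad \theta\in[1,3].$$
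Choose an absolute constant $D\ge1$ with $|\zeta_\theta'|,|\zeta_\theta'''|\le D$ for all such $\theta$. For a time scale $s>0$, put
$$\ell=\frac{Us^{3-1/q}}{4D}.$$

Let $\mathcal I\subseteq\{1,\dots,N\}$, and let $p_i$, $i\in\mathcal I$, be polynomials of degree at most two. The associated *test state* is defined as follows. For $i\in\mathcal I$, $\xi_i$ consists of the value and first two derivatives of $-\rho_2+\ell p_i(t/s)$ at $t=0$. For $i\notin\mathcal I$, $\xi_i=0$.

**Lemma 1.** Let $z_0^*=0$, and let each of $z_1^*,\dots,z_N^*$ be zero or of the form $\pm\zeta_\theta$. Suppose that
$$
p_i+z_i^*-z_{i-1}^*>0\quad\text{on }[0,\infty),\qquad i\in\mathcal I. \tag{2}
$$
Then the test state belongs to $\mathcal X$ for all sufficiently small $s$.

**Proof.** Choose a smooth, compactly supported $\psi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1]$, such that
$$\rho_2\|\dot\psi\|_\infty<\underline\sigma,\qquad N\rho_2\|\dddot\psi\|_q<U/2.$$
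A sufficiently stretched cutoff has these properties. Define
$$
e_i(t)=\psi(t)\Big[\mathbf 1_{i\in\mathcal I}\big(-\rho_2+\ell p_i(t/s)\big)+\ell\,(z_i^*-z_{i-1}^*)(t/s)\Big].
$$
These functions have the required initial data and eventually vanish. By (2), $e_i>-\rho_2$ for $i\in\mathcal I$.

As $s\to0$ we have $\ell/s^2\to0$. So the coefficients of $\ell p_i(t/s)$ tend to zero, and $\ell z_i^*(t/s)\to0$ in $C^2$. Thus $e_i\to-\mathbf 1_{i\in\mathcal I}\rho_2\psi$ in $C^2$, which gives the remaining inequalities of R2 and R3 for small $s$.

For $4s\le1$, the terms $z_i^*$ telescope in $y_i$ and are unaffected by $\psi$. Therefore
$$
\|u_i\|_q\le N\rho_2\|\dddot\psi\|_q+o(1)+\ell s^{1/q-3}4^{1/q}D .
$$
The last term is at most $U/2$, so the effort is at most $U$ for small $s$. ∎

Now apply a rule of ratio $\kappa$ to a test state in $\mathcal X$. Define $z_i$ by letting $\ell z_i(t/s)$ be $y_i(t)$ minus its quadratic Taylor polynomial at 0. R2 gives
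$$
z_i>z_{i-1}-p_i\quad\text{on }[0,\infty),\qquad i\in\mathcal I. \tag{3}
$$
The effort bound gives $\|z_i'''\|_{L^q(0,4)}\le4D\kappa$, hence $\|z_i'''\|_{L^1(0,4)}\le16D\kappa$. Integrating from the zero initial data yields
$$
|z_i|,\ |z_i''|\le H:=128D\kappa\quad\text{on }[0,4]. \tag{4}
$$

**Theorem 2.** There is an absolute constant $c>0$ such that
$$\kappa_q(N,k)\ge c\sqrt{\lceil N/(k+1)\rceil}$$
for all $2\le q\le\infty$, $N\ge1$, $k\ge0$, $U>0$, and all bounds in R2 and R3.

**Proof.** Take a rule of ratio $\kappa$ and put $h=1/(4H)$. A *walk* is a sequence $\theta_1=2,\theta_2,\dots,\theta_{n+1}$ in $[1,3]$ with $\theta_{j+1}=\theta_j+\epsilon_jh$ and $\epsilon_j=\pm1$. Since $h\le1$, every shorter sequence of this kind extends to a walk.

To a walk associate the test state with $\mathcal I=\{1,\dots,N\}$ and
$$
p_{i_j}(\eta)=\frac{2D^2}{h}(\eta-\theta_j)^2-h,\qquad
p_i\equiv\frac{h}{4(k+1)}\quad\text{for all other }i .
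$$
Without intervention, the first gap of block $j$ would be too short for a brief period around time $s\theta_j$.

(a) *A dispatcher can handle every walk.* For $i$ in block $j$, take $z_i^*=\epsilon_j\zeta_{\theta_{j+1}}$. Condition (2) is clear unless $i=i_j$. In that case $z_i^*(\theta_j)=2h$ and $z_{i-1}^*(\theta_j)=0$, so
$$
(p_i+z_i^*-z_{i-1}^*)(\eta)\ge\frac{2D^2}{h}(\eta-\theta_j)^2-2D|\eta-\theta_j|+h\ge\frac h2 .
$$
There are finitely many walks. By Lemma 1, a single small $s$ puts all their test states in $\mathcal X$.

(b) *Some walk forces a large effort.* Let $Z_j=z_{i_j}$ be the response of the rule. Train $i_j$ sees no further than the end of its block, so $Z_j$ depends only on $\theta_1,\dots,\theta_j$. We choose the walk inductively so that
$$
Q_j:=Z_j(\theta_j)-H(\theta_j-2)^2\ge\tfrac38\,jh. \tag{5}
$$
By (3), $Q_1>h$.

Suppose (5) holds for some $j<n$. By (4), the function $G(\eta)=Z_j(\eta)-H(\eta-2)^2$ satisfies $G''\ge-3H$ on $[0,4]$. Hence one of the points $\theta_j\pm h$, which we call $\theta_{j+1}$, satisfies
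$$
G(\theta_{j+1})\ge Q_j-\tfrac32Hh^2=Q_j-\tfrac38h\ge0 .
$$
Since $Z_j\le H$, this forces $\theta_{j+1}\in[1,3]$.

Sum (3) at the point $\theta_{j+1}$ over $i_j<i\le i_{j+1}$. The result is
$$
Z_{j+1}(\theta_{j+1})>Z_j(\theta_{j+1})+h-\frac{kh}{4(k+1)}\ge Z_j(\theta_{j+1})+\tfrac34h .
$$
Thus $Q_{j+1}\ge Q_j+\frac38h$, which completes the induction.

Finally, $3n/(32H)\le Q_n\le H$. Therefore $128D\kappa=H\ge\sqrt{3n/32}$. ∎

Call a rule *local* if $u_i-u_{i-1}$ depends only on $i$ and $\xi_i$, and vanishes when $\xi_i=0$. With exact estimates, the controller of Zhang and Chen has this form.

**Proposition 3.** Every local rule of ratio $\kappa$ satisfies $\kappa\ge N/(256D)$.

**Proof.** Let $\mathcal I$ be the odd indices and $p_i(\eta)=2D^2(\eta-2)^2-1$. Take $z_i^*=\zeta_3$ for odd $i$ and $z_i^*=0$ for even $i$. The estimate in part (a), with $h=1$, verifies (2).

The rule gives $z_i=z_{i-1}$ for even $i$, and (3) gives $z_i(2)>z_{i-1}(2)+1$ for odd $i$. Hence $H\ge z_N(2)\ge N/2$. ∎

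**Remark 3.1.** The difficult states lie close to the lower gap bound. For small $s$ they satisfy the initial condition of Zhang and Chen's control theorem whenever their gain obeys $\ell_{i1}(\rho_1+\rho_2)<\sigma_2$, as it does in their simulation. The proofs use the rule only on $[0,4s]$. So Theorem 2 with $k=0$ also holds if information from behind is available, but only after a fixed positive delay.

**Remark 3.2.** Suppose that $v_0$ and $w_0$ are bounded. Theorem 2 then also holds, with $c/4$ in place of $c$, when effort is the peak deviation of the net command (1) from its value along the reference.

Indeed, this deviation is $-u_i+O(|\dot y_i|+|\ddot y_i|)$ near the reference. Use Lemma 1 with $q=\infty$ and budget $U/2$. A slow $\psi$ and a small $s$ make $\dot y_i,\ddot y_i$ uniformly small, so the dispatcher's deviation is at most $U$. Under a rule with deviation at most $\kappa U$, these derivatives start at $O(s)$ and remain $O(s)$ on $[0,4s]$ by Gronwall's inequality. Thus $|u_i|\le4\kappa\cdot U/2$ there, and the proof applies.

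## 4. Controller Design

Choose the unit of length so that $U=1$. The blocks plan one after another, and each passes its plan to the next.

### 4.1 Integral Effort

Let $2\le q<\infty$. On a real $L^q$ space, put $F(b)=\frac12\|b\|_q^2$ and let $J$ be the derivative of $F$. We use the standard inequality
$$
0\le F(b+g)-F(b)-\langle Jb,g\rangle\le\tfrac{q-1}{2}\|g\|_q^2. \tag{6}
$$
The left side is convexity. For the right side, the second derivative of $F$ at $b\ne0$ in direction $g$ is at most $(q-1)\|b\|_q^{2-q}\int|b|^{q-2}g^2$. By Hölder's inequality this is at most $(q-1)\|g\|_q^2$.

Given nonempty subsets $K_1,\dots,K_n$ of the ball of radius 2, define $b_0=0$ and
$$
b_j=b_{j-1}+\gamma_j,\qquad \gamma_j\in K_j,\qquad
\langle Jb_{j-1},\gamma_j\rangle\le\tfrac12+\inf_{\gamma\in K_j}\langle Jb_{j-1},\gamma\rangle. \tag{7}
$$
The choice of $\gamma_j$ uses only $b_{j-1}$ and $K_j$.

**Lemma 4.** Suppose there are $a_0=0,a_1,\dots,a_n$ with $\|a_j\|_q\le1$ and $a_j-a_{j-1}\in K_j$. Then $\|b_j\|_q\le1+\sqrt{10(q-1)j}$.

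**Proof.** Apply (6) at $b_{j-1}$, using the upper bound with increment $\gamma_j-a_j$ and the lower bound with increment $-a_{j-1}$. Since $\|\gamma_j-a_j\|_q\le3$,
$$
\begin{aligned}
F(b_j-a_j)-F(b_{j-1}-a_{j-1})
&\le\langle Jb_{j-1},\gamma_j-(a_j-a_{j-1})\rangle+\tfrac92(q-1)\\
&\le5(q-1).
\end{aligned}
$$
Sum over $j$ and use the triangle inequality. ∎

For $2\le q\le\infty$, let $\mathcal G_j$ be the set of tuples $(g_i)$, indexed by the trains of block $j$, with two properties:

- the solution of $\dddot e_i=g_i$ with initial data $\xi_i$ satisfies R2 and R3;
- every sum of one or more consecutive entries has $L^q$ norm at most 2.

This set depends only on the states in block $j$. For finite $q$, let $K_j$ consist of the totals $\sum_i g_i$ of its tuples. Block $j$ applies (7), picks a tuple with total $\gamma_j$, and sets $u_i=g_1+\dots+g_i$. This is a rule with look-back $k$.

**Theorem 5.** For $2\le q<\infty$,
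$$c\sqrt n\le\kappa_q(N,k)\le3+\sqrt{10(q-1)n}.$$

**Proof.** Let $\xi\in\mathcal X$, and let $u^*$ be an admissible manoeuvre of effort at most 1. On each block, the differences $u_i^*-u_{i-1}^*$ form a tuple in $\mathcal G_j$. So Lemma 4 applies, with $a_j$ the entry of $u^*$ for the last train of block $j$.

The selected manoeuvre is admissible by construction, and $\|u_i\|_q\le\|b_{j-1}\|_q+2$ in block $j$. The lower bound is Theorem 2. ∎

### 4.2 Peak Effort

For $q=\infty$ we apply (7) to finitely many averages of the jerk. Averaging causes small constraint violations, which are removed by slowing the motion and contracting it toward the reference. Put
$$
\delta=\frac{\underline\sigma}{3\bar\rho},\qquad
\varepsilon=\frac{\delta\underline\rho}{3},\qquad
\chi(\eta)=\exp\big(-\delta(\eta-\tanh\eta)\big).
$$
For $L\ge1$, define the linear operator
$$(S_Ly)(t)=\chi(t/L)\,y\big(L\tanh(t/L)\big).$$

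**Lemma 6.**

(a) $S_L$ preserves initial values and initial derivatives of order at most two.

(b) Let $e\in C^1$ satisfy the inequalities of R2 and R3 at $t=0$. Suppose that, for $0\le t\le L$,
$$
\operatorname{dist}\big(e(t),[-\rho_2,\rho_1]\big)\le\varepsilon(t/L)^3,\qquad
\operatorname{dist}\big(\dot e(t),[-\sigma_2,\sigma_1]\big)\le\varepsilon(t/L)^2 .
$$
Then $S_Le$ satisfies R2 and R3.

(c) For $\nu\in\{2,3\}$, with $C_\delta$ depending only on $\delta$,
$$
\|(S_Ly)^{(\nu)}\|_\infty\le\|y^{(\nu)}\|_{L^\infty(0,L)}+\frac{C_\delta}{L}\sum_{j<\nu}\|y^{(j)}\|_{L^\infty(0,L)} .
$$

**Proof.** Part (a) follows from $\tanh\eta=\eta+O(\eta^3)$ and $\chi(\eta)=1+O(\eta^3)$.

For (b), let $t>0$ and $\vartheta=\tanh(t/L)$. Since $t/L-\vartheta>\vartheta^3/3$,
$$e(L\vartheta)\le\rho_1(1+\delta\vartheta^3/3)<\rho_1/\chi(t/L).$$
Thus $S_Le<\rho_1$, and likewise $S_Le>-\rho_2$. Next,
$$
\begin{aligned}
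\frac{d}{dt}S_Le&=\chi(t/L)(1-\vartheta^2)\,\dot e(L\vartheta)-\frac{\delta\vartheta^2}{L}S_Le\\
&\le(1-\vartheta^2)\sigma_1+(\varepsilon+\delta\bar\rho)\vartheta^2<\sigma_1,
\end{aligned}
$$
because $\varepsilon+\delta\bar\rho\le4\underline\sigma/9$. The lower bound is symmetric. Both limits follow from $\chi\to0$.

For (c), differentiate $\nu$ times. The coefficient of $y^{(\nu)}$ is $\chi(1-\vartheta^2)^\nu\le1$. For $j<\nu$, the coefficient of $y^{(j)}$ is $L^{j-\nu}$ times a bounded function of $t/L$ that depends only on $\delta$. ∎

The rule is constructed as follows. Let
$$m=\max\{2,\lceil10N^3/\varepsilon\rceil\}.$$
Divide $(0,\infty)$ into the cells $[2^{j/m},2^{(j+1)/m})$, $j\in\mathbb Z$, and let $P$ replace a function by its average on each cell. For $l\in\mathbb Z$, the window
$$\Omega_l=[2^{(l-1)m},2^{(l+1)m})$$
contains $d=2m^2$ cells. Give $\mathbb R^d$ the $L^{\bar q}$ norm of the uniform probability measure, with $\bar q=\log_2d\ge2$. Then
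$$
\|b\|_{\bar q}\le\|b\|_\infty\le2\|b\|_{\bar q}. \tag{8}
$$

Use the sets $\mathcal G_j$ with $q=\infty$. For each $l$ separately, run (7) in $\mathbb R^d$ with
$$K_j=\Big\{\big(P\textstyle\sum_i g_i\big)\big|_{\Omega_l}:(g_i)\in\mathcal G_j\Big\}.$$
Denote the entries of the selected tuples by $g_i^l$. Combine them using the partition of unity
$$\phi_l(t)=\max\{0,\,1-|m^{-1}\log_2t-l|\},$$
by setting
$$g_i=\sum_l\phi_l\,Pg_i^l .$$
Let $e_i$ solve $\dddot e_i=g_i$ with initial data $\xi_i$, and let $y_i=e_1+\dots+e_i$. Train $i$ follows $S_Ny_i$. By Lemma 6(a) the initial data are correct, and the rule has look-back $k$.

**Theorem 7.** There is a constant $C$, depending only on $U,\rho_1,\rho_2,\sigma_1,\sigma_2$, such that
$$c\sqrt n\le\kappa_\infty(N,k)\le C\sqrt{n\ln(2N)} .$$

**Proof.** Only the upper bound remains.

(a) *Admissibility.* Fix $i$ and $t>0$, and freeze the weights by setting $\bar g=\sum_l\phi_l(t)g_i^l$. This is a convex combination of inputs that keep gap $i$ within both ranges. Its response $\bar e$ therefore stays within them too. Write
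$$
g_i-\bar g=\sum_l\big(\phi_l-\phi_l(t)\big)Pg_i^l+\sum_l\phi_l(t)\big(Pg_i^l-g_i^l\big).
$$
We have $|g_i^l|\le2$, and
$$\sum_l|\phi_l(\eta)-\phi_l(t)|\le\frac3m\ln\frac t\eta\qquad(0<\eta\le t).$$
Also, $Pg_i^l-g_i^l$ integrates to zero over each complete cell, and the incomplete cell at the end of $(0,t']$ has length at most $t'/m$. For $t'\le t$ it follows that
$$
|\ddot e_i(t')-\ddot{\bar e}(t')|\le\frac6m\int_0^t\ln\frac t\eta\,d\eta+\frac{4t}m=\frac{10t}m .
$$
Integrating gives $|\dot e_i(t)-\dot{\bar e}(t)|\le10t^2/m$ and $|e_i(t)-\bar e(t)|\le5t^3/m$.

By the choice of $m$, Lemma 6(b) applies with $L=N$. Hence each gap $S_Ny_i-S_Ny_{i-1}=S_Ne_i$ satisfies R2 and R3.

(b) *Effort.* The cell averages of a central manoeuvre supply the sequence $a_j$ of Lemma 4. That lemma and (8) give
$$
|P(g_1^l+\dots+g_i^l)|\le W:=4+2\sqrt{10\bar qn}\quad\text{on }\Omega_l .
$$
Since $\phi_l$ vanishes outside $\Omega_l$, we obtain $|\dddot y_i|\le W$.

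By part (a), $e_i$ and $\dot e_i$ are bounded on $[0,N]$ by constants independent of $N$. So is $\ddot e_i$, by $|g_i|\le2$ and the mean value theorem on unit intervals. Thus $y_i,\dot y_i,\ddot y_i$ are $O(N)$ on $[0,N]$.

Lemma 6(c) now bounds the effort by $W+O(1)$. Finally, $\bar q=O(\ln(2N))$. ∎

**Remark 4.1.** The proofs are unchanged if the ranges vary from gap to gap, with $\underline\rho,\bar\rho,\underline\sigma$ taken over all gaps. This covers elastic trains of $M$ carriages whose coupler extensions obey requirements of the form R2 and R3. Treat each carriage as a vehicle and each train as a block, so that $k=M-1$ and $n=N$. The predecessor-only factor is again $\Theta(\sqrt N)$ for fixed finite $q$, and lies between $c\sqrt N$ and $C\sqrt{N\ln(2NM)}$ for $q=\infty$. The lower bound is not claimed for couplers with unlimited stroke, because the tail of a train then need not follow its head.

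## 5. Comparison with the Second-Order Model

In the second-order model the motor responds instantly. The state of gap $i$ is $(e_i(0),\dot e_i(0))$, and the peak effort is $\max_i\|\ddot y_i\|_\infty$. Define $\mathcal X$, rules and ratios as before.

We use a scalar selection. Given nonempty closed intervals $K_i$, put $b_0=0$ and let $b_i$ be the point of $b_{i-1}+K_i$ nearest to zero. Suppose that $a_0=0$, $a_i-a_{i-1}\in K_i$ and $|a_i|\le\varrho$ for all $i$. Then
$$
|b_i-a_i|\le\varrho,\qquad\text{and so}\qquad|b_i|\le2\varrho. \tag{9}
$$
Indeed, $b_i$ lies between $0$ and $b_{i-1}+a_i-a_{i-1}$. Both points are within $\varrho$ of $a_i$, the second by induction.

**Theorem 8.** The second-order model has a rule with look-back 0 and ratio $60+10\ln N$. If the inequalities in R3 are dropped, it has such a rule with ratio 8.

**Proof.** Take $U=1$, and let $y_i^*,e_i^*$ belong to an admissible manoeuvre of effort at most 1.

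(a) *Gap constraints only.* For each $t$, apply the selection with
$$K_i=[-\rho_2,\rho_1]-e_i(0)-t\dot e_i(0).$$
The sequence $a_i=y_i^*(t)-y_i(0)-t\dot y_i(0)$ satisfies $|a_i|\le t^2/2$. By (9), we obtain continuous functions with $|b_i(t)|\le t^2$. Set
$$
y_i(t)=y_i(0)+t\dot y_i(0)+\int_0^\infty b_i(t\eta)\exp(-\eta)\,d\eta .
$$
This average, a Post–Widder operator, reproduces affine functions. Hence $e_i(t)$ is an average of points of $[-\rho_2,\rho_1]$.

The integral is $O(t^2)$, so the initial data are correct. Substituting $t\eta$ as the integration variable and differentiating the kernel gives
$$
\ddot y_i(t)=t^{-2}\int_0^\infty b_i(t\eta)(\eta^2-4\eta+2)\exp(-\eta)\,d\eta .
$$
Therefore
$$
|\ddot y_i|\le\int_0^\infty\eta^2|\eta^2-4\eta+2|\exp(-\eta)\,d\eta<7.7 .
$$
To evaluate the integral, split it at $2\pm\sqrt2$ and use the primitive $-(\eta^4+2\eta^2+4\eta+4)\exp(-\eta)$ of the signed integrand.

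The mean value theorem gives $|\dot e_i|\le\rho_1+\rho_2+16$. Apply Lemma 6 with velocity bounds larger than this number, and with $L$ large in terms of $N,\rho_1,\rho_2$. The trajectories $S_Ly_i$ are admissible and have effort at most 8.

(b) *Both constraints.* Put $\mu=\rho_1-e_i(0)$ and $\lambda=3+\frac12\ln N$. Define
$$
\beta_i^+(t)=\min\{\sigma_1,\,3\sqrt\mu,\,\mu/t\}\,\mathbf 1_{t\le\sqrt{N\mu}},
\qquad\text{so that}\qquad\int_0^\infty\beta_i^+\le\lambda\mu .
$$
Define $\beta_i^-$ in the same way from $\sigma_2$ and $\rho_2+e_i(0)$.

The mean velocity $\alpha_i(t)=(e_i^*(t)-e_i(0))/t$ satisfies $\alpha_i\le\min\{\sigma_1,\mu/t\}$ and $|\alpha_i-\dot e_i(0)|\le t$. Taking $t=\sqrt\mu$ gives $\dot e_i(0)\le2\sqrt\mu$, and hence $\alpha_i\le3\sqrt\mu$ for all $t$. Consequently $\alpha_i\le\beta_i^++t/N$. Symmetrically, $\alpha_i\ge-\beta_i^--t/N$.

Let $\bar\alpha_i$ be the point of $[-\beta_i^-,\beta_i^+]$ nearest to $\alpha_i$. The partial sums of $\bar\alpha_i-\dot e_i(0)$ are at most $t/2+t$ in absolute value. By (9), the selection with
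$$K_i=[-\beta_i^-(t),\beta_i^+(t)]-\dot e_i(0)$$
yields piecewise continuous functions with $|b_i(t)|\le3t$. Starting from the given $y_i(0)$, set
$$\dot y_i(t)=\dot y_i(0)+\int_1^2b_i(\lambda t\eta)\,d\eta .$$

Then $\dot e_i(t)\le\int_1^2\beta_i^+(\lambda t\eta)\,d\eta$. Thus $\dot e_i\le\sigma_1$ and $e_i(t)-e_i(0)\le\mu\ln2<\mu$. The lower bounds are symmetric. Almost everywhere,
$$
|\ddot y_i(t)|=\frac1t\Big|2b_i(2\lambda t)-b_i(\lambda t)-\int_1^2b_i(\lambda t\eta)\,d\eta\Big|\le19.5\lambda .
$$
Lemma 6, with a large $L$ independent of the state, gives an admissible manoeuvre of effort at most $20\lambda=60+10\ln N$. ∎

**Remark 5.1.** Part (a) works because a positive average can smooth a trajectory while reproducing the affine free motions. Third-order free motions are quadratic. A positive average that reproduces $1$, $t$ and $t^2$ has zero variance and cannot smooth. This is the observation behind the theorem of Korovkin (1953). Theorem 2 shows that no other method gives a bounded ratio either.

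## 6. Conclusion

For rigid third-order trains with constraints on gaps and velocity differences, predecessor-only information costs a worst-case factor of exact order $\sqrt N$ in each $L^q$ jerk norm with $2\le q<\infty$. Local rules lose at least order $N$. In peak effort, the third-order factor is $N^{1/2+o(1)}$, while the second-order factor is at most logarithmic. Whether the logarithms in Theorems 7 and 8 can be removed is left open.
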